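# A Short Proof that Minimum-Degree Models for Subset Comparisons Can Be Found in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the smallest degree of interaction between elements that is needed to explain given preferences between subsets. Gilbert, Ouaguenouni, Öztürk and Spanjaard [5] proved that this degree is computable in polynomial time, using a kernel and the dual of a convex quadratic program. We give a proof that needs no kernel, no duality and no quadratic programming. As in the Buchberger–Möller algorithm, a small family of subsets is extended one element at a time and pruned of linear dependencies. A short induction shows that this family is the only one that has to be tested. The proof also yields an explicit model of minimum degree, with at most one parameter per compared alternative.

*Keywords:* preference elicitation, interactions, $k$-additivity, computational complexity

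## 1. Introduction

When a decision maker compares subsets, such as teams or bundles of goods, the worth of an element may depend on the elements that come with it. The $\theta$-additive model accounts for this by giving one parameter to each group of elements in a family $\theta$. Many families may explain the same observations, and the learning method of Gilbert et al. [5] bases its predictions on the simplest ones. Its first step is to minimize the *degree* of $\theta$, that is, the size of its largest group.

*Objective of the paper.* Our objective is a simpler proof of the theorem behind this step [5, Theorem 2]: one can decide in polynomial time whether the observations admit a model of degree at most $\tau$. The difficulty is that $\tau$ is part of the input, so the natural linear program has exponentially many variables. We show how to select a few of these variables that can do the work of all the others.

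The same notation also covers the other theorem of [5], which states that minimizing the number or the total size of the groups is NP-complete. We include it so that the whole classification is proved here. Its reduction is that of [5].

*Computational setting.* Subsets are given by their characteristic vectors, algorithms are deterministic, and time is counted in bit operations. The observed preferences are arbitrary and need not be consistent. The only external result used for the degree is that linear inequalities can be solved in polynomial time.

*Organization of the paper.* Section 2 discusses earlier work. Section 3 recalls the model and expresses it in terms of vectors. Section 4 proves the complexity results. The main one is Theorem 2, whose proof can be read directly after Section 3.

## 2. Related work

Fishburn and LaValle [2] studied subset choice with interactions between pairs of elements. Gilbert et al. [4] extended their approach to arbitrary families $\theta$, and enumerated the simplest compatible families by a tree search. The complexity of the underlying problems was determined in [5].

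The only earlier proof of the degree theorem that we know of is the one in [5], which adapts a technique of Domshlak and Joachims [1]. It has four steps:

1. ask for a parameter vector of minimum norm;
2. pass to the Wolfe dual, which is bounded exactly when such a vector exists;
3. evaluate the coefficients of the dual by a kernel formula;
4. invoke the polynomial solvability of convex quadratic programming [7].

None of these steps occurs below.

The two works nearest to our argument come from outside preference learning. The algorithm of Möller and Buchberger [9] finds a basis of monomials for the functions on a finite point set, while computing a Gröbner basis of its vanishing ideal. The Basis Learner of Livni, Shalev-Shwartz and Shamir [8, Theorem 1] spans the values of all polynomials of bounded degree on a training set, by alternately multiplying vectors and extracting a basis. This alternation is their idea, and we prove from scratch the little we need of it. Our contribution is to observe that a stripped-down Boolean form of it proves the theorem of [5]. This form needs neither a term order nor an orthogonalization, and all its vectors have entries in $\{0,1\}$.

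## 3. From the $\theta$-additive model to a space of vectors

### 3.1. The $\theta$-additive model

We follow the notation of [5]. Let $\mathcal F=\{a_1,\dots,a_n\}$ be a set of elements and $\mathcal A\subseteq 2^{\mathcal F}$ a set of alternatives. The observations form a set $R\subseteq\mathcal A^2$, where $(A,B)\in R$ means that $A$ is strictly preferred to $B$.

Let $I_A(S)$ be $1$ if $S\subseteq A$, and $0$ otherwise. A family $\theta\subseteq 2^{\mathcal F}$ and real values $v=(v_S)_{S\in\theta}$ define the utility
$$f_{\theta,v}(A)=\sum_{S\in\theta} I_A(S)\,v_S .$$
The family $\theta$ is *compatible* with $R$, written $\theta\in\Theta^R$, if some $v$ satisfies $f_{\theta,v}(A)>f_{\theta,v}(B)$ for all $(A,B)\in R$. The empty set may belong to $\theta$. It only adds a constant to the utility, so deleting it does not affect compatibility.

Four measures of the complexity of a family are considered, all equal to $0$ on the empty family:
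$$\mathtt{deg}(\theta)=\max_{S\in\theta}|S|,\qquad \mathtt{card}(\theta)=|\theta|,\qquad \mathtt{ws}(\theta)=\sum_{S\in\theta}|S|,$$
$$\mathtt{lex}(\theta)=n4^n\,\mathtt{deg}(\theta)+n2^n\,\mathtt{card}(\theta)+\mathtt{ws}(\theta).$$
Each measure $\xi$ gives a decision problem.

> **MIN-$\theta$-$\xi$**
>
> **Input:** alternatives $\mathcal A$, preferences $R\subseteq\mathcal A^2$, and a positive integer $\tau$.
>
> **Question:** is $\xi(\theta)\le\tau$ for some $\theta\in\Theta^R$?

We assume that $R\ne\emptyset$, since the answer is otherwise yes.

### 3.2. The span of a family

Let $\mathcal X$ be the set of alternatives that occur in $R$, and let $m=|\mathcal X|\le 2|R|$. For $S\subseteq\mathcal F$, put
$$u_S=(I_A(S))_{A\in\mathcal X}\in\{0,1\}^m .$$
An alternative contains $S\cup T$ exactly when it contains both $S$ and $T$. Hence, for the coordinatewise product,
$$u_S\,u_T=u_{S\cup T}. \tag{1}$$

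**Definition 1.** The *span* of $\theta$ is the subspace $W(\theta)$ of $\mathbb R^m$ generated by the vectors $u_S$, $S\in\theta$. A *basis* of $\theta$ is a subfamily whose vectors form a basis of $W(\theta)$. It has at most $m$ members.

The vectors of $W(\theta)$ are the restrictions to $\mathcal X$ of the utilities $f_{\theta,v}$. Compatibility only involves these restrictions, so
$$\theta\in\Theta^R\ \text{ and }\ W(\theta)\subseteq W(\theta')\quad\Longrightarrow\quad\theta'\in\Theta^R. \tag{2}$$

We use Khachiyan's theorem [6, 11]: given a system of linear equations and non-strict inequalities with integer coefficients, one can find a solution, or determine that there is none, in time polynomial in its binary size. Two tasks therefore take time polynomial in $n$, $|R|$ and $|\theta|$:

- *Finding a basis of $\theta$.* Scan $\theta$, and keep $S$ whenever $u_S$ is not a linear combination of the vectors already kept. Each test is a system of equations with coefficients in $\{0,1\}$.
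- *Testing whether $\theta\in\Theta^R$.* Since $v$ can be rescaled, this is the feasibility of
$$\sum_{S\in\theta}\bigl(I_A(S)-I_B(S)\bigr)v_S\ge 1\qquad\text{for all }(A,B)\in R. \tag{3}$$

## 4. Computational complexity of MIN-$\theta$-$\xi$

### 4.1. The measures $\mathtt{card}$, $\mathtt{ws}$ and $\mathtt{lex}$

We begin with the negative results.

**Theorem 1** (Gilbert et al. [5]). *For $\xi\in\{\mathtt{card},\mathtt{ws}\}$, the problem MIN-$\theta$-$\xi$ is NP-complete.*

*Proof.* By (2), a basis of a compatible family is compatible. Passing to a subfamily increases none of the four measures. Every yes-instance thus has a certificate with at most $m$ subsets, which can be checked by (3). This gives membership in NP for all four measures.

For hardness we reduce from Hitting Set, as in [5]. Given a nonempty family $\mathcal S$ of nonempty subsets of $\mathcal F$, let $h$ be the least size of a set that meets all of them. Deciding whether $h\le\tau$ is NP-complete [3]. Take $\mathcal A=\mathcal S\cup\{\emptyset\}$ and $R=\{(A,\emptyset):A\in\mathcal S\}$.

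If $\theta\in\Theta^R$, then each $A\in\mathcal S$ contains a nonempty member of $\theta$, for otherwise $A$ and $\emptyset$ would have the same utility. Choosing one element in each nonempty member of $\theta$ therefore gives a hitting set. It follows that
$$\mathtt{deg}(\theta)\ge1,\qquad \mathtt{card}(\theta)\ge h,\qquad \mathtt{ws}(\theta)\ge h. \tag{4}$$
The singletons of a minimum hitting set, each with value $1$, form a compatible family that attains all three bounds. Hence the minima of $\mathtt{card}$ and of $\mathtt{ws}$ over $\Theta^R$ both equal $h$. $\square$

**Corollary 1.** *MIN-$\theta$-$\mathtt{lex}$ is NP-complete.*

*Proof.* Membership in NP was shown above. The bounds (4) are attained simultaneously, so the minimum of $\mathtt{lex}$ on the same instance is $n4^n+(n2^n+1)h$. It suffices to use the threshold $n4^n+(n2^n+1)\tau$, which has polynomial binary size. $\square$

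### 4.2. The measure $\mathtt{deg}$

We now come to the main result.

**Theorem 2** (Gilbert et al. [5]). *The problem MIN-$\theta$-$\mathtt{deg}$ is decidable in time polynomial in $|R|$ and $n$.*

*Proof.* No degree exceeds $n$, so we may assume that $\tau\le n$. Set $\theta_0=\{\emptyset\}$, and let $\theta_{k+1}$ be any basis of
$$\theta_k^+=\{S\cup T:\ S\in\theta_k,\ T\subseteq\mathcal F,\ |T|\le1\}.$$
Then $\mathtt{deg}(\theta_k)\le k$, $|\theta_k|\le m$ and $|\theta_k^+|\le m(n+1)$. We can thus compute $\theta_\tau$ and test its compatibility in polynomial time.

We claim that $u_U\in W(\theta_k)$ for every $U\subseteq\mathcal F$ with $|U|\le k$. This is clear for $k=0$. Assume it for $k$, and write a set of size at most $k+1$ as $U\cup T$, with $|U|\le k$ and $|T|\le1$. By induction, $u_U=\sum_{S\in\theta_k}c_S\,u_S$ for some reals $c_S$. Multiplying by $u_T$ and using (1) gives
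$$u_{U\cup T}=\sum_{S\in\theta_k}c_S\,u_{S\cup T}\ \in\ W(\theta_k^+)=W(\theta_{k+1}),$$
which proves the claim.

Every family $\theta$ of degree at most $\tau$ therefore satisfies $W(\theta)\subseteq W(\theta_\tau)$. By (2), if any such family is compatible, then so is $\theta_\tau$. Since $\theta_\tau$ is itself such a family, the answer is yes if and only if $\theta_\tau\in\Theta^R$. $\square$

**Remark 1.** Solving linear inequalities is an unavoidable part of the problem. Every system $Dv>0$ with entries of $D$ in $\{-1,0,1\}$ is an instance with $\tau=1$: a row becomes the pair $(A,B)$, where $A$ holds the positions of its entries $1$ and $B$ those of its entries $-1$. What is specific to Theorem 2 is the removal of the exponential number of variables, and this is done entirely by the induction above.

**Remark 2.** The kernel proof can also be shortened by a standard device, akin to the representer theorem [10]. The matrix $M$ with columns $u_S$, $|S|\le\tau$, has the same column space as $MM^{\mathsf T}$, so a linear program can replace the quadratic one. That variant still needs this property of Gram matrices and a kernel formula for the entries of $MM^{\mathsf T}$, which can be as large as $2^n$. It also describes the model only implicitly, with possibly exponentially many nonzero parameters. In the proof above, every system has coefficients in $\{-1,0,1\}$, and the unknowns of the last one are the parameters of the model.

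Testing each $\theta_k$ as soon as it is built gives Algorithm 1. By the proof of Theorem 2, whenever $\Theta^R\neq\emptyset$ it returns the minimum degree, together with a model of that degree that has at most $m$ parameters.

> **Algorithm 1.** A compatible model of minimum degree
>
> 1. Set $\theta\leftarrow\{\emptyset\}$.
> 2. For $k=1,\dots,n$:
>    - replace $\theta$ by a basis of $\{S\cup T: S\in\theta,\ T\subseteq\mathcal F,\ |T|\le1\}$;
>    - if (3) has a solution $v$, return $(k,\theta,v)$.
> 3. Report that no family is compatible with $R$.

**Example 1.** Let $n=3$, and let $R$ state that $\{a_1\}$ is preferred to $\emptyset$ and that $\{a_2,a_3\}$ is preferred to $\{a_1,a_2,a_3\}$. List $\mathcal X$ by increasing size. Then
$$u_\emptyset=(1,1,1,1),\qquad u_{\{a_1\}}=(0,1,0,1),\qquad u_{\{a_2\}}=u_{\{a_3\}}=(0,0,1,1).$$
We may take $\theta_1=\{\emptyset,\{a_1\},\{a_2\}\}$. System (3) reads $v_{\{a_1\}}\ge1$ and $-v_{\{a_1\}}\ge1$, so degree $1$ is impossible. The next round can add $\{a_1,a_2\}$, whose vector $(0,0,0,1)$ completes a basis of $\mathbb R^4$. System (3) is then solved by $v_{\{a_1\}}=1$ and $v_{\{a_1,a_2\}}=-2$, with the other values equal to $0$. The minimum degree is $2$.

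## 5. Conclusion

The minimum degree of a $\theta$-additive model is tractable for two elementary reasons: at most $m$ subsets have independent vectors on $m$ alternatives, and a linear relation between these vectors survives when the same element is added to every subset. These facts reduce the problem to the usual compatibility test on a single small family.

The model obtained has minimum degree, but need not have the fewest parameters. It would be interesting to see whether it is a useful starting solution for the mixed integer programs of [5].

## References

[1] C. Domshlak and T. Joachims. Unstructuring user preferences: efficient non-parametric utility revelation. *Proceedings of UAI*, 2005. arXiv:1207.1390.

[2] P. C. Fishburn and I. H. LaValle. Binary interactions and subset choice. *European Journal of Operational Research* 92, 182–192, 1996.

[3] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979. Problem SP8.

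[4] H. Gilbert, M. Ouaguenouni, M. Öztürk and O. Spanjaard. Cautious learning of multiattribute preferences. arXiv:2206.07341, 2022.

[5] H. Gilbert, M. Ouaguenouni, M. Öztürk and O. Spanjaard. Robust ordinal regression for subsets comparisons with interactions. arXiv:2308.03376, version of August 2023.

[6] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* 20, 191–194, 1979.

[7] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics* 20(5), 223–228, 1980.

[8] R. Livni, S. Shalev-Shwartz and O. Shamir. An algorithm for training polynomial networks. arXiv:1304.7045, 2013.

[9] H. M. Möller and B. Buchberger. The construction of multivariate polynomials with preassigned zeros. *Proceedings of EUROCAM*, LNCS 144, 24–31, 1982.

[10] B. Schölkopf and A. J. Smola. *Learning with Kernels*. MIT Press, 2002.

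[11] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986. Chapter 13.
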